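\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Exact Symmetries of Herglotz Variational Problems and the Converse of Noether's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask which conservation laws of a smooth regular Herglotz problem come from transformations that depend on finitely many derivatives and leave the problem invariant exactly, not only to first order in the parameter. For definite Lagrangians with at least two degrees of freedom, a family that is $C^\infty$, or is $C^3$ and preserves extremals, yields only the conservation law of a local point symmetry. For mechanical Lagrangians whose kinetic energy is indefinite and independent of the action, every conservation law comes locally from an extremal-preserving $C^k$ family, for each finite $k$. For the damped free particle, which is definite, every conservation law comes from a $C^k$ family if extremals need not be preserved.
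\end{abstract}

\section{Introduction}

In the variational problem of Herglotz \cite{GGG}, the action $z$ of a trajectory $x(\cdot)$ in $\mathbb{R}^n$ is defined by a differential equation:
\begin{equation}\label{PH}\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\qquad x(a),\ z(a)\text{ given}.
\end{gathered}
\end{equation}
Classical variational problems are those in which $L$ does not involve $z$.

Extending a result of Georgieva and Guenther \cite{GG}, Santos, Martins and Torres \cite{SMT} proved a Noether theorem for \eqref{PH} in which the transformations $h^s=(\mathcal T,\mathcal X,\mathcal Z)$ of $(t,x,z)$ may depend on the velocity. Their hypothesis includes the identity
\begin{equation}\label{inv0}
\frac{d\mathcal Z}{dt}=L\Big(\mathcal T,\mathcal X,\frac{d\mathcal X}{d\mathcal T},\mathcal Z\Big)\frac{d\mathcal T}{dt}
\end{equation}
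for all admissible pairs $(x(\cdot),z(\cdot))$, with no error term in the parameter $s$.

If an error $o(s)$ is tolerated, as in \cite{Torres}, then every conservation law of a regular problem comes from a symmetry. This is the classical converse of Noether's theorem \cite{Noether,Olver,SC}. Integrating the generator does not in general give a family of the kind used in \cite{SMT}: Noether already observed that the result may depend on infinitely many derivatives \cite[\S3]{Noether}. However, \cite{SMT} does not require the $h^s$ to form a group, so the terms of higher order in $s$ are at our disposal. This raises a question that does not seem to have been studied. \emph{Which conservation laws come from families that satisfy \eqref{inv0} exactly and depend on the velocity, or on any finite number of derivatives?}

The answer depends on the signature of $\partial^2L/\partial\dot x^2$ and on the smoothness of the family. Section~\ref{sec:prelim} fixes the definitions, and the results are proved in Section~\ref{sec:main}. For definite $L$ and $n\ge2$, families that are $C^\infty$, or $C^3$ and extremal-preserving, give nothing beyond point symmetries (Theorem~\ref{thm:rigid}). For indefinite mechanical Lagrangians of the form \eqref{mech}, extremal-preserving $C^k$ families give all conservation laws locally (Theorem~\ref{thm:indef}). Together these results decide when the exact converse holds in that class (Corollary~\ref{cor}). Theorem~\ref{thm:free} shows that $C^\infty$ cannot be replaced by any $C^k$ in the rigidity statement. Section~\ref{sec:conc} compares the results with earlier work.

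\section{Preliminaries}\label{sec:prelim}

Throughout, $L$ is $C^\infty$ on an open set $U\subset\mathbb{R}^{2n+2}$ with coordinates $(t,x,v,z)$, and is \emph{regular}: $\det L_{vv}\ne0$. Boundary conditions play no role. For $r\ge1$, the space $J^r=U\times\mathbb{R}^{n(r-1)}$ has the further coordinates $x^{(2)},\dots,x^{(r)}$, and we write $x^{(0)}=x$, $x^{(1)}=v$. The total derivative and the Euler--Lagrange expression are
\[
D=\partial_t+L\,\partial_z+\sum_{j\ge0}x^{(j+1)}\cdot\partial_{x^{(j)}},\qquad
E=L_x-DL_v+L_zL_v .
\]
An \emph{extremal} is a solution of $\dot z=L$, $E=0$. The jets of extremals form the set $S=\{D^jE=0,\ j\ge0\}$, which is a copy of $U$. A bar denotes restriction to $S$. Then $\overline{Df}=\Gamma\bar f$, where $\Gamma$ is the vector field on $U$ whose trajectories are the extremals.

\begin{definition}[Conservation law]
A conservation law is a function $F\in C^\infty(U)$ with $\Gamma F=L_zF$. Equivalently, $F\exp\int_t^bL_z$ is constant along each extremal.
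\end{definition}

\begin{definition}[Exact family]\label{def:exact}
Let $2\le k\le\infty$. An exact family of order $r$ and class $C^k$ is a $C^k$ map $h^s=(\mathcal T,\mathcal X,\mathcal Z)$, defined near $\{s=0\}$ in $\mathbb{R}\times J^r$, such that $h^0=(t,x,z)$ and, near $\{s=0\}$,
\begin{equation}\label{inv}
D\mathcal Z=\tau\,L(\mathcal T,\mathcal X,\mathcal V,\mathcal Z),\qquad\text{where }\tau=D\mathcal T,\quad\mathcal V=D\mathcal X/\tau .
\end{equation}
A hat denotes pullback by $(\mathcal T,\mathcal X,\mathcal V,\mathcal Z)$. The family preserves extremals if $\hat E:=\hat L_x-\tau^{-1}D\hat L_v+\hat L_z\hat L_v$ vanishes on $S$ near $\{s=0\}$. Its generator is $(T,X,Z)=\partial_sh^s|_{s=0}$, and its Noether function is the restriction to $S$ of
\[
\mathcal N=L_v\cdot X-Z+(L-v\cdot L_v)\,T .
\]
\end{definition}

The families of \cite{SMT} have order one. They are also assumed there to be invertible and to satisfy a condition on $\mathcal T$, which holds when $\mathcal T=t$. We impose neither assumption. Differentiating \eqref{inv} at $s=0$ gives
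\begin{equation}\label{lie}
DZ-L\,DT=L_tT+L_x\cdot X+L_v\cdot(DX-v\,DT)+L_zZ ,
\end{equation}
that is, $(D-L_z)\mathcal N=-E\cdot(X-vT)$. Hence $\Gamma\bar{\mathcal N}=L_z\bar{\mathcal N}$, which is the Noether theorem of \cite{SMT} in the present setting.

We next recall the contact geometry of \eqref{PH} (cf.\ \cite{GGG}). The forms
\[
\omega=dx-v\,dt,\qquad\theta=dz-L\,dt-L_v\cdot\omega,\qquad\varpi=dL_v-(L_x+L_zL_v)\,dt
\]
give a basis of the annihilator of $\Gamma$, and
\begin{equation}\label{str}
d\theta=\sum_i\omega_i\wedge\varpi_i+L_z\,dt\wedge\theta,\qquad d\omega=dt\wedge dv .
\end{equation}
Note that $\mathcal N=-\theta(T,X,Z)$.

Fix a base point of $U$, with time $t_0$, and a symmetric matrix $\Sigma$. Near that point let $\alpha=(y,c,\zeta)$ be the first integrals of $\Gamma$ that equal
\[
\big(x,\ L_v+\Sigma x,\ z+\tfrac12x\cdot\Sigma x\big)
\]
at $t=t_0$. In the coordinates $(t,\alpha)$ we have $\Gamma=\partial_t$. By \eqref{str},
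\[
\lambda\theta=\vartheta:=d\zeta-c\cdot dy,\qquad\text{where }\Gamma\lambda=-L_z\lambda,\quad\lambda|_{t=t_0}=1 .
\]
The fibres $\{(t,x,z)=\text{const}\}$ are Legendrian for $\vartheta$. Their tangent spaces are therefore given by $dt=0$, $\vartheta=0$, $dy=-G\,dc$, with a symmetric matrix $G(t,\alpha)$. Expanding $x$ to first order in $t-t_0$ along the extremals gives
\[
G=0,\qquad\partial_tG=L_{vv}^{-1}\qquad\text{at }t=t_0 .
\]
The systems $(\omega,\theta)$ and $(dy+G\,dc,\vartheta)$ have the same span, since both define the distribution generated by $\Gamma$ and the $\partial_{v_i}$.

If $F$ is a conservation law, then $\lambda F$ depends only on $\alpha$. We denote by $\varphi_s$ the local flow of the contact vector field $W$ with $\vartheta(W)=-\lambda F$, so that $-\theta(W)=F$. On functions on $U$ we have $D=\Gamma-(L_{vv}^{-1}E)\cdot\partial_v$. Hence the components $(y,c,\zeta)$ of $\varphi_s(\alpha)$ satisfy
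\begin{equation}\label{moved}
D\zeta=c\cdot Dy,\qquad Dy=-G^s(t,y,c,\zeta)\,Dc ,
\end{equation}
and $Dc$ is an invertible matrix times $E$. Here $G^s$ is the symmetric matrix that describes the images of the fibres under $\varphi_s$, so $G^0=G$.

\section{Main Results}\label{sec:main}

We start with the definite case.

\begin{theorem}[Rigidity for definite Lagrangians]\label{thm:rigid}
Let $n\ge2$ and let $L_{vv}$ be definite. Suppose that an exact family satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] it is $C^3$, of any order, and preserves extremals;
\item[(b)] it is $C^\infty$, of any order;
\item[(c)] it is $C^3$ and of order one.
\end{enumerate}
Then $\partial_v(\bar T,\bar X,\bar Z)=0$. Locally, $(\bar T,\bar X,\bar Z)$ generates a group of point transformations of $(t,x,z)$ that satisfies \eqref{inv} and has the same Noether function.
\end{theorem}

\begin{proof}
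In cases (a) and (c), write $f\approx0$ if $\bar f$ vanishes near $\{s=0\}$. In case (b), write $f\approx0$ if $\bar f$ vanishes to infinite order at $s=0$. Such functions form an ideal, and $f\approx0$ implies $Df\approx0$ when $f\in C^1$.

Fix $w\in\mathbb{R}^n$ and put
\[
Y_j=w\cdot\partial_{x^{(j)}}\quad(j\ge1),\qquad Y_0=w\cdot(\partial_x+L_v\partial_z),\qquad Y_{-1}=(w\cdot E)\,\partial_z .
\]
Then $[Y_j,D]=Y_{j-1}$ for $j\ge0$. The functions $a_j=\hat\theta(Y_j)$ and $P_j=\hat\omega(Y_j)$ are $C^2$, and they vanish when $j$ exceeds the order $r$. We have $\hat\theta(D)=0$, $\hat\omega(D)=0$ and $\hat\varpi(D)=-\tau\hat E$. Evaluating the pullback of \eqref{str} on $(D,Y_j)$ thus gives, for $j\ge0$,
\begin{align}
Da_j+a_{j-1}&=\tau\,(\hat E\cdot P_j+\hat L_za_j),\label{r1}\\
DP_j+P_{j-1}&=\tau\,Y_j\mathcal V-(Y_j\mathcal T)\,D\mathcal V.\label{r2}
\end{align}

\emph{Step 1: first variation.} In case (b), suppose that $\hat E$ is divisible by $s^l$ on $S$. Since $P_j=O(s)$ for $j\ge1$, descending induction in \eqref{r1} shows that all $\bar a_j$, $j\ge0$, are divisible by $s^{l+1}$. Also $\bar a_{-1}=0$ and $P_0=w+O(s)$. By \eqref{r1} with $j=0$, the function $\hat E\cdot w$ is divisible by $s^{l+1}$ on $S$, for every $w$. Hence $\hat E\approx0$.

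In case (a), $\hat E\approx0$ is the hypothesis. In both cases \eqref{r1} now gives $a_j\approx0$ for all $j$. In case (c) we only record that $a_j=0$ identically for $j\ge1$, by \eqref{r1} with $j=2$.

\emph{Step 2: second variation.} We prove that $P_m\approx0$ for $m\ge1$, by descending induction from $m=r$. Assume that $P_j\approx0$ for $j>m$. We claim that
\begin{equation}\label{r3}
Y_ia_j\approx0\qquad(i\ge-1,\ j\ge m).
\end{equation}
This is clear for $i=-1$, for $j>r$, and in case (c). In cases (a) and (b), applying $Y_i$, $i\ge0$, to \eqref{r1} with $j>m$ gives
\[
DY_ia_j+Y_{i-1}a_j+Y_ia_{j-1}\approx\tau\hat L_z\,Y_ia_j ,
\]
and \eqref{r3} follows by descending induction on $j$.

The field $Y=Y_{m+1}-\tau^{-1}(Y_{m+1}\mathcal T)D$ satisfies $Y\mathcal T=0$, $Y\mathcal X\approx0$ and $Y\mathcal Z\approx0$. By \eqref{r2}, $Y\mathcal V\approx\tau^{-1}P_m$. Therefore
\[
\hat\varpi(Y_{m+1})=\hat\varpi(Y)-(Y_{m+1}\mathcal T)\hat E\approx\tau^{-1}\hat L_{vv}P_m ,
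\]
where in case (c) we use $Y_2\mathcal T=0$. Evaluating $d\hat\theta$ on the commuting fields $Y_m$ and $Y_{m+1}$, we obtain
\begin{equation}\label{r4}
0\approx Y_ma_{m+1}-Y_{m+1}a_m\approx\tau^{-1}P_m\cdot\hat L_{vv}P_m .
\end{equation}
Since $L_{vv}$ is definite, $P_m\approx0$.

\emph{Step 3: B\"acklund's argument.} The field $\partial_{v_i}$ of $U$, lifted to $S$, is a combination of the fields $\partial_{x^{(j)}}$ with $j\ge1$. By Steps 1 and 2, the values of $\hat\omega$ and $\hat\theta$ on it are $\approx0$. Differentiation at $s=0$ gives
\[
\bar X_{v_i}=v\,\bar T_{v_i},\qquad\bar Z_{v_i}=L\,\bar T_{v_i}.
\]
Equality of mixed derivatives yields $\mathbf e_j\bar T_{v_i}=\mathbf e_i\bar T_{v_j}$, where $(\mathbf e_i)$ is the standard basis. As $n\ge2$, all these derivatives vanish. Finally, the restriction of \eqref{lie} to $S$ is Lie's criterion for the flow of $(\bar T,\bar X,\bar Z)$ to preserve the equation $\dot z=L$.
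\qed
\end{proof}

\begin{example}\label{ex:off}
The restriction to $S$ is needed. Let $n=2$, $L=\frac12|v|^2$, $K=(1,v,L)$ and $\Delta=\det(K,DK,D^2K,D^3K)$. Cramer's rule gives polynomials $\Delta_j$ with $\Delta\,D^4K=\sum_{j=0}^3\Delta_jD^jK$. Put $b_3=\Delta$, $b_{j-1}=-Db_j-\Delta_j$ for $j=3,2,1$, and $\xi=\sum_{j=0}^3b_jD^jK$. Then $D\xi$ is a multiple of $K$. Thus $h^s=(t,x,z)+s\xi$ is a polynomial exact family that does not consist of point transformations.
\end{example}

For indefinite $L$, relation \eqref{r4} only says that $P_m$ is a null vector. The next lemma exploits this for the linearized problem, using a differential version of Eichler's transformations of indefinite quadratic forms \cite{Eichler}. In it, all coefficients are smooth functions of $(s,t,\alpha)$ near a base point with $s=0$. A dot denotes $\partial_t$, and $s,\alpha$ are parameters.

\begin{lemma}[The linearized problem]\label{lem}
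Let $G$ and $G^s$ be symmetric matrices that agree at $s=0$. Suppose that $\dot G=R^T\eta R$, with $R$ invertible and $\eta$ constant, symmetric and invertible. Let $w_1,\dots,w_n$ be a basis with $w_i\cdot\eta w_i=0$, such that each vector function $R^T\eta w_i$ has nonzero Wronskian at the base point. Then there are linear differential operators $B,B',C$ and a quadratic differential expression $q$, all zero at $s=0$, with the following property. If $\dot y=-G^s\dot c$, then $\tilde c=c+B\dot c$ and $\tilde y=y+C\dot c$ satisfy
\begin{equation}\label{lin}
\dot{\tilde y}=-G\dot{\tilde c},\qquad B\dot c\cdot\dot{\tilde y}-\dot c\cdot C\dot c=\partial_t\,q(\dot c),\qquad c=\tilde c+B'\dot{\tilde c}.
\end{equation}
\end{lemma}

\begin{proof}
We use twice that a linear differential expression whose $t$-derivative vanishes for all arguments is zero.

Put $R_0=R(\dot G^{-1}\dot G^s)^{1/2}$, so that $\dot G^s=R_0^T\eta R_0$. Write $R-R_0=\sum_iw_ih_i^T$, and set $R_i=R_{i-1}+w_ih_i^T$ and $f_i=R_{i-1}^T\eta w_i$. Then
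\[
R_i^T\eta R_i-R_{i-1}^T\eta R_{i-1}=f_ih_i^T+h_if_i^T .
\]
We can therefore choose symmetric matrices $N_i$, zero at $s=0$, with $\dot N_i=f_ih_i^T+h_if_i^T$ and $\sum_iN_i=G-G^s$.

Fix $i$ and omit it from $w,f,h,N$. For a scalar function $\phi$, define the vector $\Lambda\phi$ by $f^{(j)}\cdot\Lambda\phi=\phi^{(j)}$, $0\le j<n$. This is possible by the Wronskian hypothesis. For constant $c_0$ we have $\Lambda(f\cdot c_0)=c_0$. The formal adjoint satisfies
\[
\phi\,\Lambda^*u-\Lambda\phi\cdot u=\partial_t\beta(\phi,u)
\]
with a bilinear differential expression $\beta$. Since $f\cdot\Lambda\phi=\phi$, we get $\Lambda^*(f\chi)=\chi$, and then $\beta(\phi,f\chi)=0$, for every scalar function $\chi$.

Put $\Omega=N\partial_t+fh^T$ and
\[
\Phi_iu=u+w\,\Lambda^*\Omega\Lambda(w\cdot\eta u).
\]
As $w$ is null, changing the sign of the second term gives $\Phi_i^{-1}$. For two functions $u,u'$, with $\phi=w\cdot\eta u$ and $\phi'=w\cdot\eta u'$,
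\[
\Phi_iu\cdot\eta\Phi_iu'-u\cdot\eta u'
=\partial_t\big[\Lambda\phi\cdot N\Lambda\phi'+\beta(\phi,\Omega\Lambda\phi')+\beta(\phi',\Omega\Lambda\phi)\big].
\]
If $u=R_{i-1}c_0$ and $u'=R_{i-1}c_0'$ with constant $c_0,c_0'$, then $\Omega\Lambda\phi=f\,(h\cdot c_0)$. Hence $\Phi_iu=R_ic_0$, and the bracket equals $c_0\cdot Nc_0'$.

It follows that $\Phi=R^{-1}\Phi_n\cdots\Phi_1R_0$ fixes constants, so $\Phi=1+B\partial_t$ and $\Phi^{-1}=1+B'\partial_t$. Adding the brackets gives a symmetric bilinear differential expression $Q$ with
\[
\Phi c\cdot\dot G\Phi c'-c\cdot\dot G^sc'=\partial_tQ(c,c'),\qquad Q(c_0,c_0')=c_0\cdot(G-G^s)c_0' .
\]
The expression $Q(c_0,c)-c_0\cdot(G\Phi c-G^sc)$ vanishes for constant $c$, so it has the form $c_0\cdot C\dot c$. Its derivative is $c_0\cdot(G^s\dot c-G\dot{\tilde c})$, which proves the first identity in \eqref{lin}. The second holds with
\[
q=\tfrac12\big(c\cdot G^sc-\tilde c\cdot G\tilde c+Q(c,c)\big)-c\cdot C\dot c .
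\]
Its left side involves only derivatives of $c$. The polarization of $q$ at $(c_0,c)$ thus has zero derivative, and vanishes. So $q$ involves only derivatives of $c$ as well.
\qed
\end{proof}

We call $L$ \emph{mechanical} if
\begin{equation}\label{mech}
L=\tfrac12\,v\cdot g(t,x)v+L_1(t,x,z)\cdot v+L_0(t,x,z),
\end{equation}
with $g$ symmetric and invertible. Here is the main existence result.

\begin{theorem}[Exact converse of Noether's theorem]\label{thm:indef}
Let $L$ be mechanical with $g$ indefinite, let $F$ be a conservation law, and let $2\le k<\infty$. Every point of $U$ has a neighbourhood over which $F$ is the Noether function of an exact family of class $C^k$ that preserves extremals and has $\mathcal T=t$.
\end{theorem}

\begin{proof}
We shrink $U$ around the given point when necessary. Let $\mathcal A$ be the ring of germs along $\{s=0\}$ of smooth functions on the spaces $\mathbb{R}\times J^r$, $r\ge1$. We write $(f)$ for the ideal generated by the components of $f$, and $[f]$ for the ideal generated by those of all $D^jf$. Put $I=[E]$. An element of $I^p$ that vanishes at $s=0$ lies in $sI^p$, because $E$ does not depend on $s$. Matrices equal to the identity at $s=0$ are invertible over $\mathcal A$, which gives Nakayama's lemma in the following form:
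\begin{itemize}
\item[(N)] if $f_1,\dots,f_p$ generate an ideal $\mathfrak c$ and $f_i'-f_i\in s\mathfrak c$, then $f_1',\dots,f_p'$ generate $\mathfrak c$.
\end{itemize}

A \emph{candidate} is a pair $(\mathcal X,\mathcal Z)\in(x,z)+s\mathcal A^{n+1}$ that agrees modulo $I$ with the $(x,z)$-coordinates of the point $(t,\varphi_s(\alpha))$. It sends extremals to extremals and has Noether function $F$. With hats denoting evaluation at $(t,\mathcal X,D\mathcal X,\mathcal Z)$, put
\[
\varepsilon=D\mathcal Z-\hat L,\qquad e=\hat L_x-D\hat L_v+\hat L_z\hat L_v,\qquad\nabla=D-\hat L_z .
\]
Both $\varepsilon$ and $e$ lie in $I$. We must remove the \emph{defect} $\varepsilon$. For $\delta,\sigma$ with entries in $sI$, Taylor's formula shows that the candidate
\begin{equation}\label{corr}
(\mathcal X+\delta,\ \mathcal Z+\hat L_v\cdot\delta+\sigma)\quad\text{has defect in}\quad\varepsilon-e\cdot\delta+\nabla\sigma+(\delta,D\delta,\sigma)^2 .
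\end{equation}

\emph{Step 1: a candidate with $\varepsilon\in sI^3$ and $E\in[e]+sI^2$.} After a linear change of $x$, we have $g=\eta=\operatorname{diag}(\pm1)$ at the base point. Take an $\eta$-null vector with no zero coordinate. Changing the signs of its coordinates produces a basis $w_1,\dots,w_n$ of such vectors.

Let $H$ be the matrix $G$ obtained for $\Sigma=0$. For general $\Sigma$ we have $G=H(1-\Sigma H)^{-1}$, and hence
\[
\dot G=R^T\eta R,\qquad R=(\eta\dot H)^{1/2}(1-\Sigma H)^{-1}.
\]
Take $\Sigma=\rho\,\eta\operatorname{diag}(1,\dots,n)$. At the base point $H=0$ and $\dot H=\eta$, so the $j$th derivative of $R^T\eta w_i$ there is
\[
j!\,\rho^j\operatorname{diag}(1,\dots,n)^j\eta w_i+O(\rho^{j-1}).
\]
By Vandermonde's determinant, Lemma~\ref{lem} applies for a large fixed $\rho$.

Let $(y,c,\zeta)=\varphi_s(\alpha)$, as in \eqref{moved}. Evaluate the coefficients of $B,C,q$ at this point, replace $\partial_t$ by $D$ in these expressions, and put
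\[
\tilde y=y+C(Dc),\qquad\tilde c=c+B(Dc),\qquad\tilde\zeta=\zeta+c\cdot C(Dc)+q(Dc).
\]
On a coefficient, $D$ and $\partial_t$ differ by an element of $I$. Identities that are linear in the derivatives of $c$ therefore persist modulo $I^2$, and quadratic ones modulo $I^3$. From \eqref{moved} and \eqref{lin} we get
\[
D\tilde y+G\,D\tilde c\in I^2,\qquad D\tilde\zeta-\tilde c\cdot D\tilde y\in I^3,\qquad Dc\in[D\tilde c]+I^2 .
\]

Let $u=(t,\mathcal X,\mathcal W,\mathcal Z)$ be the point of $U$ with coordinates $(t,\tilde y,\tilde c,\tilde\zeta)$. Then $(\mathcal X,\mathcal Z)$ is a candidate, $\omega(Du)=D\mathcal X-\mathcal W\in I^2$, and $\theta(Du)\in I^3$. By Taylor's formula $\varepsilon-\theta(Du)\in I^4$, so $\varepsilon\in sI^3$. Also $\varpi(Du)+e\in I^2$. As $dc$ is a combination of $\omega,\theta,\varpi$, we obtain $D\tilde c\in(e)+I^2$, and so $E\in[e]+I^2$. Finally, $E-e\in sI$ gives $I^2\subset[e]+sI^2$.

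\emph{Step 2: a Newton iteration.} We use a weight count in the spirit of Levi \cite{Levi}. Fix an integer $\kappa\ge1$. For $f\in\mathcal A^n$ and $0\le j<\kappa$, give the components of $D^jf$ the weight $\kappa-j$. Let $\mathfrak h_N(f)$ be the ideal generated by the monomials in them of weight at least $N$. Finitely many monomials suffice, and
\[
D\mathfrak h_N\subset\mathfrak h_{N-1},\qquad\mathfrak h_N\mathfrak h_{N'}\subset\mathfrak h_{N+N'} .
\]
Applying (N) to these monomials, we find that
\begin{equation}\label{stable}
f'-f\in s\,\mathfrak h_\kappa(f)\quad\Longrightarrow\quad\mathfrak h_N(f')=\mathfrak h_N(f)\ \text{ for all }N .
\end{equation}

By Step 1 there is $f'\in[e]$ with $f'-E\in sI^2$. For large $\kappa$ this difference lies in $s\mathfrak h_\kappa(E)$, so $E\in\mathfrak h_\kappa(f')\subset[e]$. Thus $I=[e]$ and $\varepsilon\in s[e]^3$. Enlarge $\kappa$ once more and keep it fixed, so that $\varepsilon\in s\mathfrak h_N$ with $N\ge2\kappa+3$, where $\mathfrak h_N=\mathfrak h_N(e)$.

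Write $\varepsilon=\sum_{j<\kappa}b_j\cdot D^je$ with $b_j\in s\mathfrak h_{N-\kappa+j}$. Repeated use of $b\,Df=\nabla(bf)-f\,\nabla b$ gives
\[
\varepsilon=e\cdot\delta-\nabla\sigma,\qquad\delta=\sum_j(-\nabla)^jb_j\in s\mathfrak h_{N-\kappa},\qquad\sigma\in s\mathfrak h_{N+1}.
\]
After the correction \eqref{corr}, the defect lies in $s\mathfrak h_{2(N-\kappa-1)}\subset s\mathfrak h_{N+1}$. The change of $e$ lies in $s\mathfrak h_{N-\kappa-2}\subset s\mathfrak h_\kappa$, so by \eqref{stable} the ideals are unchanged. Hence for every $N$ there is a candidate with $\varepsilon\in s\mathfrak h_N(e)$.

\emph{Step 3: for every $m$, a candidate with $\varepsilon\in s\,(e)^m$.} Given a candidate, let $E_j$ be the value of $D^jE$ at $(t,\mathcal X,D\mathcal X,\mathcal Z,D^2\mathcal X,\dots)$, and put $\mathfrak a_j=(E_0,\dots,E_j)$. By the chain rule, $e-E_0$ and $DE_j-E_{j+1}$ lie in $(\varepsilon)$. If $\varepsilon\in s\mathfrak h_{\kappa N}$ with $N\ge1$, then (N) gives $\mathfrak a_{\kappa-1}=\mathfrak h_1$, and so $\varepsilon\in s\mathfrak a_{\kappa-1}^N$. The following assertion is therefore true for $j=\kappa-1$:
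\begin{equation}\label{Aj}
\text{for every $N$ there is a candidate with }\varepsilon\in s\,\mathfrak a_j^N .
\end{equation}

We show that \eqref{Aj} passes from $j\ge1$ to $j-1$. Put $\mathfrak a=\mathfrak a_j$ and $\mathfrak b=\mathfrak a_{j-1}$. As $\varepsilon\in s\mathfrak a$, we have $D\mathfrak b\subset\mathfrak a$. By (N), $\mathfrak a$ is generated by $\mathfrak b$ and the elements $Du$, where $u$ runs over the $n$ components of $E_{j-1}$. We claim that
\begin{equation}\label{elim}
\mathfrak b^l\mathfrak a^{N+nl+1}\subset\nabla(\mathfrak b^{l+1}\mathfrak a^N)+\mathfrak b^{l+1}\mathfrak a^{N-1}\qquad(l\ge0,\ N\ge1).
\end{equation}
For one such $u$, put $\mathfrak c_i=u^i(Du)^{l+1-i}\mathfrak b^{l-i}\mathfrak a^N$ for $0\le i\le l$, and $\mathfrak c_{l+1}=0$. If $f\in\mathfrak b^{l-i}\mathfrak a^N$, Leibniz's rule gives
\[
\nabla\big(u^{i+1}(Du)^{l-i}f\big)\in(i+1)\,u^i(Du)^{l+1-i}f+\mathfrak c_{i+1}+\mathfrak b^{l+1}\mathfrak a^{N-1}.
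\]
By descending induction on $i$, the ideal $\mathfrak c_0$ lies in the right side of \eqref{elim}. The pigeonhole principle gives $\mathfrak a^{nl+1}\subset\mathfrak b+\sum_u((Du)^{l+1})$, and \eqref{elim} follows.

Suppose now that $\varepsilon\in s\mathfrak b^l\mathfrak a^{N+nl+1}$. By \eqref{elim}, a correction \eqref{corr} with $\delta=0$ and $\sigma\in s\mathfrak b^{l+1}\mathfrak a^N$ brings the defect into $s\mathfrak b^{l+1}\mathfrak a^{N-1}$. The $E_i$ contain no derivative of $\mathcal Z$, so they change by multiples of $\sigma$. By (N), $\mathfrak a$ and $\mathfrak b$ are unchanged. Starting from $l=0$ and a sufficiently high power of $\mathfrak a$, we reach any prescribed power of $\mathfrak b$. Thus \eqref{Aj} holds for $j=0$, and then $\mathfrak a_0=(e)$ by (N).

\emph{Step 4: exact correction along null directions.} Let $w(t,x)$ be a vector field with $w\cdot gw=0$, and let $\Xi(t,x,\mu)$ be its flow at fixed $t$. Define $\Upsilon(t,x,v,z,\mu)$ by
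\[
\Upsilon_\mu=L_v(t,\Xi,\Xi_t+\Xi_xv,\Upsilon)\cdot\Xi_\mu,\qquad\Upsilon|_{\mu=0}=z .
\]
For a function $\mu$ of $s$ and the jets, replace a pair $(\mathcal X,\mathcal Z)$ by
\begin{equation}\label{slide}
\big(\Xi(t,\mathcal X,\mu),\ \Upsilon(t,\mathcal X,D\mathcal X,\mathcal Z,\mu)\big).
\end{equation}
By \eqref{mech}, the new defect is a polynomial of degree at most two in $D\mu$. Its quadratic term vanishes because $w$ is null, and its linear term by the choice of $\Upsilon$. The new defect is therefore
\begin{equation}\label{newdef}
\varepsilon-\mu\,e\cdot w+\mu^2\Psi ,
\end{equation}
where $\Psi$ is a smooth function of $t,\mathcal X,D\mathcal X,D^2\mathcal X,\mathcal Z,D\mathcal Z$ and $\mu$.

Fix a candidate from Step 3 with $m=k+2$, and a smooth frame of null fields $w_1,\dots,w_n$. For this candidate put $\xi_i=e\cdot w_i(t,\mathcal X)$. Let $\mathcal O^p$ consist of the germs along $\{s=0\}$ of functions that are smooth where $\xi\ne0$ and whose derivatives of each order $j\ge0$ are locally $O(|\xi|^{p-j})$. For $p\ge1$, their extensions by zero are $C^{p-1}$. We have $\varepsilon\in s\mathcal O^m$. Choose a smooth partition of unity $\chi_1,\dots,\chi_n$ on $\mathbb{R}^n\setminus\{0\}$, homogeneous of degree zero, with $|\xi_i|\ge|\xi|/(2n)$ on the support of $\chi_i$.

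Suppose that a pair differs from the fixed candidate by elements of $s\mathcal O^{m-1}$ and has defect $(\chi_i+\dots+\chi_n)(\xi)\,\varepsilon$ where $\xi\neq0$. For $i=1$ the candidate itself is such a pair. Its Euler--Lagrange expression $e'$ satisfies $e'\cdot w_i\in\xi_i+s\mathcal O^{m-3}$. Apply \eqref{slide} with $w=w_i$ and $\mu=\xi_i\nu$. By \eqref{newdef}, the term $\chi_i(\xi)\varepsilon$ is removed if
\[
\frac{e'\cdot w_i}{\xi_i}\,\nu-\Psi\nu^2=\frac{\chi_i(\xi)\,\varepsilon}{\xi_i^2}.
\]
Where $|\xi_i|>|\xi|/(3n)$, the coefficient of $\nu$ lies in $1+s\mathcal O^0$, since $m\ge4$, and the right side lies in $s\mathcal O^{m-2}$. By the implicit function theorem, the small solution $\nu$ is the right side times a smooth function of finitely many elements of $\mathcal O^0$. Extended by zero, it gives $\mu\in s\mathcal O^{m-1}$. The new pair satisfies our assumption with $i+1$ in place of $i$.

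After $n$ steps we have a $C^k$ pair whose defect vanishes where $\xi\ne0$. On $\{\xi=0\}$ it agrees with the fixed candidate up to derivatives of order $k$, so its defect vanishes there too. Since $S\subset\{\xi=0\}$, it preserves extremals and has Noether function $F$.
\qed
\end{proof}

\begin{corollary}[Classification of mechanical Lagrangians]\label{cor}
Let $L$ be mechanical and fix a point of $U$. Every germ of a conservation law at this point is the Noether function of an extremal-preserving exact family of class $C^3$ if and only if $n=1$ or $g$ is indefinite at the point.
\end{corollary}

\begin{proof}
The indefinite case is Theorem~\ref{thm:indef}. If $n\ge2$ and $g$ is definite, Theorem~\ref{thm:rigid} makes every such Noether function a polynomial in $v$, whereas a conservation law can be prescribed arbitrarily on $\{t=t_0\}$.

The case $n=1$ is Cartan's classical prolongation of contact transformations (see \cite{Mont}). Since $\partial_tG\ne0$, the equation $G(\mathcal T,\varphi_s(\alpha))=G^s(t,\varphi_s(\alpha))$ defines $\mathcal T$. Let $u$ be the point $(\mathcal T,\varphi_s(\alpha))$. By \eqref{moved}, $\omega(Du)=0$ and $\theta(Du)=0$. So $u$ gives a smooth exact family of order one, which preserves extremals and has Noether function $F$.
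\qed
\end{proof}

\begin{example}
If $g$ is the identity, the Noether function of a point symmetry has $F_{vv}$ proportional to the identity. Hence no family as in Theorem~\ref{thm:rigid} produces a component of the Runge--Lenz vector of the Kepler problem.

The two Lagrangians
\[
L_\pm=\tfrac12(v_1^2-x_1^2)\pm\tfrac12(v_2^2-x_2^2)-\gamma z
\]
share the equations $\ddot x_i+\gamma\dot x_i+x_i=0$ and the conservation law $F=v_1^2+\gamma x_1v_1+x_1^2$. Locally, this law comes from an extremal-preserving exact $C^3$ family for $L_-$, but from no such family for $L_+$.
\end{example}

Our last result shows that finite smoothness alone does not imply rigidity. The proof combines a corrugation in the manner of Nash \cite{Nash} with the algebraic solution of underdetermined linear equations \cite[\S2.3.8]{Gromov}.

\begin{theorem}[Flexibility in finite smoothness]\label{thm:free}
Let $L=\frac12|v|^2-\gamma z$ with $\gamma\in\mathbb{R}$, and let $2\le k<\infty$. Every conservation law $F$ is the Noether function of an exact family of class $C^k$, which need not preserve extremals or fix the time.
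\end{theorem}

\begin{proof}
The substitution $d\tilde t=\mathrm e^{-\gamma t}dt$, $\tilde z=\mathrm e^{\gamma t}z$ multiplies $\theta$ and the conservation laws by $\mathrm e^{\gamma t}$, and reduces the problem to $\gamma=0$. Put $N=2k$, $X=F_v$ and $Z=v\cdot F_v-F$. Since $\Gamma F=0$, we have $DZ=v\cdot DX$. Thus the derivation $Y=\sum_jD^jX\cdot\partial_{x^{(j)}}+Z\partial_z$ commutes with $D$. The truncated series
\[
(x_*,z_*)=\sum_{j<3N}\frac{s^j}{j!}\,Y^j(x,z)
\]
therefore satisfies $Dz_*-\frac12|Dx_*|^2\in s^{3N}\mathcal A$, and has Noether function $F$.

Let $\mathcal B$ be defined like $\mathcal A$, with an additional $2\pi$-periodic variable $\phi$, for which we substitute $t/s$. Then $sD$ maps $\mathcal B$ into itself. Each derivative costs at most a factor $s^{-2}$, so elements of $s^{N+1}\mathcal B$ give $C^k$ functions that vanish to order $k$ at $s=0$. It suffices to make $(t,x_*,z_*)$ exact by adding such elements. Put
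\[
\mathcal X=x_*+s^{N+1}\sum_{j=1}^n\frac{\sin j\phi}{j}\,\mathbf e_j,\qquad
K=\big(1,D\mathcal X,\tfrac12|D\mathcal X|^2\big)=\sum_{|\nu|\le2n}K_\nu\,\mathrm e^{\mathrm i\nu\phi}.
\]
The last component of $K$ is
\[
\tfrac12|Dx_*|^2+\tfrac n4s^{2N}+s^N\sum_j(Dx_*)_j\cos j\phi+\tfrac14s^{2N}\sum_j\cos2j\phi .
\]
The second term is $D(\frac n4s^{2N}t)$. By repeated integration by parts, the oscillating terms lie in $D(s^{N+1}\mathcal B)+s^{3N}\mathcal B$. So there is $\mathcal Z\in z_*+s^{N+1}\mathcal B$ with
\[
D(t,\mathcal X,\mathcal Z)=K+\varepsilon\,(0,0,1),\qquad\varepsilon\in s^{3N}\mathcal B .
\]

At $s=0$, the vectors $K_0$, $s^{-N}K_j$ $(1\le j\le n)$ and $s^{-2N}K_{2n}$ equal
\[
(1,v,\tfrac12|v|^2),\qquad\tfrac12(0,\mathbf e_j,v_j),\qquad\tfrac18(0,0,1),
\]
which form a basis of $\mathbb{R}^{n+2}$. Choose polynomials $p_\nu$ such that $p_\nu-\delta_{\nu\nu'}$ has a zero of order at least $2N+1$ at $\mathrm i\nu'$, for all $|\nu'|\le2n$. Then
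\[
\mathrm e^{-\mathrm i\nu\phi}p_\nu(sD)K\equiv K_\nu\pmod{s^{2N+1}}.
\]
Divided by the above powers of $s$, the left sides for $\nu=0,1,\dots,n,2n$ form a basis over the complexification of $\mathcal B$. Expanding $(0,0,1)$ in it and taking real parts, we obtain a finite sum
\[
\varepsilon\,(0,0,1)=\sum_jb_j\,(sD)^jK,\qquad b_j\in s^N\mathcal B .
\]
Integration by parts turns this into $\mu K+D\xi$, with $\mu\in s^N\mathcal B$ and $\xi\in s^{N+1}\mathcal B^{n+2}$. The family $h^s=(t,\mathcal X,\mathcal Z)-\xi$ satisfies $Dh^s=(1+\mu)K$, which implies \eqref{inv}.
\qed
\end{proof}

\section{Conclusion}\label{sec:conc}

We studied the converse of the Noether theorem of \cite{SMT}, keeping the invariance identity exact. The closest earlier results are of two kinds. Anderson, Kamran and Olver \cite{AKO} extended B\"acklund's theorem to internal symmetries, which act on a fixed finite jet space of an equation. The ruled-manifold criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}, as extended by Pomet \cite{Pomet}, covers transformations of any order that are invertible and preserve time. Our results go further in three ways.

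(i) Theorem~\ref{thm:rigid} allows any order and any change of time, and needs no inverse or group law. In this generality rigidity fails away from the extremals (Example~\ref{ex:off}), so the proof has to use the second variation. Case (c) shows that, for definite $L$ and $n\ge2$, the velocity dependence admitted in \cite{SMT} adds no conservation law for $C^3$ families.

(ii) For indefinite mechanical Lagrangians, Theorem~\ref{thm:indef} locally replaces the infinitesimal symmetry of the classical converse \cite{Olver,SC} by an exact $C^k$ family of finite order. It also applies to classical Lagrangians, which do not depend on $z$.

(iii) For the damped free particle with $n\ge2$, Theorems~\ref{thm:rigid} and~\ref{thm:free} separate $C^\infty$ from every finite smoothness class.

The order of the families we construct grows with $k$, and we do not claim that they are invertible. We do not know whether Theorem~\ref{thm:indef} holds globally or with $k=\infty$, nor whether Theorem~\ref{thm:free} extends to the Kepler problem.

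\end{document}
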